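\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Counting Approach to Threshold Optimality\\ in Proactive Wireless Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a mobile device that prefetches equal-size contents into a finite cache. Contents arrive in independent and identically distributed (i.i.d.) batches of bounded size and have bounded lifetimes. The energy cost of a download is positive, bounded and i.i.d.\ over time. The user consumes all unexpired contents at the epochs of a renewal process, and the three processes are independent. The main theorem of Somuyiwa, Gy\"orgy and G\"und\"uz states that, for bounded or geometric inter-access times, a threshold policy minimizes the long-term average cost. We give a short, self-contained proof. Once contents are counted by how long they will survive, the best cache obtainable with a given number of downloads is a minimum of three terms. This identity replaces the coupling argument of the original proof, and a telescoping sum replaces its use of average-cost Markov decision theory. The proof covers every inter-access distribution. It also shows that, over any finite horizon, the expected total cost of the threshold policy exceeds the optimum by at most a constant that does not depend on the horizon.
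\end{abstract}

\begin{IEEEkeywords}
Proactive caching, content lifetime, threshold policy, dynamic programming, energy efficiency.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

The energy needed to deliver a file over a wireless link changes with the channel. A device with spare memory can therefore save energy by fetching contents while the channel is good, before the user asks for them. In applications such as social network feeds, however, contents stay relevant only for a short time. A prefetched content may expire unseen, or may have to give up its place to a newer one.

A stochastic model of this trade-off is introduced by Somuyiwa, Gy\"orgy and G\"und\"uz in \cite{SGGconf,SGG}. Their main result, \cite[Theorem~1]{SGG}, describes an optimal policy. The shortest-lived contents inside the cache are paired with the longest-lived ones outside, and a pair is swapped when the download cost does not exceed a state-dependent threshold. A version of this result is announced with an intuitive explanation in \cite{SGGconf}, and the proof is given in \cite{SGG}. Parametric policies for the model are optimized in \cite{SGG,SGGwiopt}, while unequal demand probabilities and multicast delivery are studied in \cite{SGGiswcs} and \cite{SGGspawc}, respectively.

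The proof in \cite{SGG}, which is the only one we know of, has three stages. First, the problem is recast as a Markov decision process (MDP) whose actions are measurable functions of the channel cost. An average-cost optimality equation is then obtained from the existence theorems in \cite{survey}, using an ergodicity assumption and a compactness argument (on which we comment in the Appendix). Second, three coupled trajectories are used to show that the differential value function is monotone in a partial order on multisets. Third, the candidate actions are compared as affine functions of the channel cost.

In this paper, we keep the elementary third stage and the idea that a longer-lived cache is a better one, and we remove the machinery of the first two stages. For the model of Section~\ref{sec:model}, our contributions are the following.
\begin{itemize}
\item We give a closed form for the best cache obtainable with $b$ downloads. Both the choice of contents to swap and the monotonicity of the value function can be read off this formula, so no coupling is needed.
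\item We work with the cost incurred up to the next user access, which is bounded, and deduce average-cost optimality from one telescoping sum. No MDP existence theorem, compactness or ergodicity is used. The only limit theorem needed is bounded convergence.
\item We obtain the whole of \cite[Theorem~1]{SGG}, with an arbitrary inter-access distribution and without requiring the channel cost to be continuous. Over every finite horizon, the same policy is optimal in expected total cost up to a fixed additive constant.
\end{itemize}

The general techniques we use are classical. Cumulative counts by remaining lifetime serve as state variables in perishable inventory control; see, e.g., \cite{ChenPangPan}. Propagating monotonicity through value iteration, and verifying optimality by telescoping, are textbook methods \cite{Puterman}. The use of a recurrent state to simplify an average-cost problem goes back at least to \cite{Derman,Ross}; see also \cite{FeinbergHuang}. None of the results of these works is needed below.

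\section{System Model}
\label{sec:model}

We follow the model and notation of \cite{SGG}. Time is divided into slots $t=1,2,\ldots$. All contents have the same size, and each is identified with its remaining lifetime, so a collection of contents is a multiset of positive integers. A content is \emph{relevant} until it expires or is consumed. At the start of slot $t$, the relevant contents in the cache form the multiset $\cI_t$, and those outside form $\cO_t$. The latter includes the batch $\cN_t$ that has just been generated. The cache holds at most $B$ contents, where $B$ is a positive integer.

We write $U_t=1$ if the user accesses the system in slot $t$, and $U_t=0$ otherwise. If $U_t=1$, all of $\cO_t$ is downloaded and every relevant content is consumed, so that
\begin{equation}
\cI_{t+1}=\emptyset,\qquad \cO_{t+1}=\cN_{t+1}.
\label{eq:reset}
\end{equation}
If $U_t=0$, the cache manager (CM) may download contents of $\cO_t$ and evict contents of $\cI_t$, provided that at most $B$ contents end up in the cache. Evicted contents remain relevant. All lifetimes then decrease by one, contents that reach zero disappear, and $\cN_{t+1}$ arrives outside the cache. In either case, the cost $\mu_t$ of the slot is the number of downloads times the channel cost $C_t$.

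The following three processes are mutually independent.

\subsubsection{User Access Model}
The times between accesses are i.i.d.\ copies of a positive integer random variable $D$. Let $E_t$ be the time since the latest access, so that $E_t=0$ exactly when $U_t=1$. Then $\{E_t\}$ is a Markov chain, which moves from $e$ to $0$ with probability $\Prob[D=e+1\mid D>e]$, and to $e+1$ otherwise. For geometric $D$, the variable $E_t$ is replaced in \cite{SGG} by the indicator of $\{E_t>0\}$. Both conventions are covered here, since we only use that $\{E_t\}$ is a time-homogeneous Markov chain that vanishes exactly at the access times.

\subsubsection{Content Generation Model}
The batches $\cN_t$ are i.i.d. Each has at most $M_{\max}$ contents, with lifetimes in $\{1,\ldots,K_{\max}\}$.

\subsubsection{Channel Model}
The costs $C_t$ are i.i.d.\ copies of a random variable $C$ with values in $(0,C_{\max}]$.

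\medskip
The state in slot $t$ is $S_t=(\cO_t,\cI_t,E_t)$. Let $\cS$ be the countable set of states in which, for each $1\le k\le K_{\max}+1$, at most $M_{\max}(K_{\max}-k+1)$ relevant contents have lifetime $k$ or more. An empty system satisfies these bounds. Every transition preserves them, since for $k\le K_{\max}$ the new count includes at most $M_{\max}(K_{\max}-k)$ old contents and $M_{\max}$ new ones. The initial state $S_1\in\cS$ is arbitrary. No access can cost more than
\[
H\triangleq C_{\max}M_{\max}K_{\max}.
\]

A \emph{policy} chooses the action in slot $t$ from $S_t$, $C_t$ and the past, possibly at random. It is \emph{optimal} if it minimizes
\[
\rho\triangleq\limsup_{T\to\infty}\frac1T\,\E\left[\sum_{t=1}^T\mu_t\right].
\]

\section{Optimal Solution}
\label{sec:optimal}

We first find the best use of a given number of downloads. We then construct a bounded value function, define thresholds from it, and compare the resulting policy with all others.

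\subsection{Lifetime profiles}

\begin{definition}[\textbf{Profile}]
The profile of a multiset is the sequence whose $k$th term, $k\ge1$, is the number of its elements that are at least $k$.
\end{definition}

A multiset is determined by its profile. We may therefore write a state $(\cO,\cI,e)$ as $(x,n,e)$, where $x$ is the profile of $\cI$ and $n$ is the profile of all the relevant contents, $\cI$ and $\cO$ together. Profiles are compared term by term. Downloads and evictions change $x$ but not $n$.

Fix a state with $e>0$. Let $l_1\le\cdots\le l_B$ be the elements of $\cI$, and let $L_1\ge\cdots\ge L_B$ be the $B$ largest elements of $\cO$, both padded with zeros if necessary. As in \cite{SGG}, the \emph{simple action} $a^i=(l_i|L_i)$ downloads $L_i$ into the cache position holding $l_i$, where $l_i=0$ stands for a free position. Since $L_i-l_i$ is non-increasing in $i$, there is an $r\in\{0,\ldots,B\}$ such that $l_i<L_i$ exactly when $i\le r$. For $0\le b\le B$, define
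\begin{equation}
x^b(k)\triangleq\min\{x(k)+b,\ n(k),\ B\},\qquad k\ge 1.
\label{eq:xb}
\end{equation}

\begin{lemma}
\label{lem:count}
Any action with $b$ downloads leaves a cache profile $y\le x^b$. Performing $a^i$ for all $i\le\min\{b,r\}$ leaves exactly the profile $x^b$. In particular, $x^b=x^r$ for $b\ge r$.
\end{lemma}

\begin{proof}
The first claim holds because $b$ downloads raise any count by at most $b$, only relevant contents are cached, and the capacity is $B$.

After the stated simple actions, position $i$ holds $\max\{l_i,L_i\}$ if $i\le b$, and $l_i$ otherwise. Fix $k\ge1$. We have $l_i<k$ exactly when $i\le B-x(k)$, and $L_i<k$ exactly when $i>n(k)-x(k)$. Hence position $i$ holds a value below $k$ exactly when
\[
\min\{b,\ n(k)-x(k)\}<i\le B-x(k).
\]
The number of such positions is $\max\{0,\,B-\min\{x(k)+b,n(k)\}\}=B-x^b(k)$, as required.
\end{proof}

\subsection{The cost up to the next access}

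The passage of one slot turns a profile $x$ into $\sigma x$, where $(\sigma x)(k)=x(k+1)$. Let $\nu_t$ be the profile of $\cN_t$. For a bounded function $f$ on $\cS$ and a state $(y,n,e)\in\cS$ with $e>0$, put
\[
\bar f(y,n,e)\triangleq\E\big[f(\sigma y,\ \sigma n+\nu_{t+1},\ E_{t+1})\,\big|\,E_t=e\big].
\]
This is the expected value of $f$ at the next state when the action of the CM leaves the cache profile $y$. Define the operator $\Gamma$ by
\begin{equation}
(\Gamma f)(x,n,e)\triangleq
\begin{cases}
\big(n(1)-x(1)\big)\,\E[C], & e=0,\\[4pt]
\E\Big[\min\limits_{0\le b\le B}\big\{bC+\bar f(x^b,n,e)\big\}\Big], & e>0.
\end{cases}
\label{eq:Gamma}
\end{equation}
Here $(x^b,n,e)\in\cS$ by Lemma~\ref{lem:count}. The first line has no continuation term, because we stop counting costs after the next access.

Let $\cF$ be the set of functions $f:\cS\to[0,H]$ that are non-increasing in the cache profile, that is, $f(x,n,e)\ge f(x',n,e)$ for any two such states with $x\le x'$.

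\begin{lemma}
\label{lem:V}
There is a function $V\in\cF$ with $\Gamma V=V$.
\end{lemma}

\begin{proof}
Let $f\in\cF$. The maps $x\mapsto\sigma x$ and $x\mapsto x^b$ preserve order, the latter by \eqref{eq:xb}. Hence $\bar f$ and $\Gamma f$ are non-increasing in the cache profile. Moreover, $0\le\Gamma f\le H$: for $e=0$ use $n(1)\le M_{\max}K_{\max}$, and for $e>0$ take $b=0$. Thus $\Gamma f\in\cF$.

Since $f\le g$ implies $\Gamma f\le\Gamma g$, the functions $V_0=0$, $V_{j+1}=\Gamma V_j$ increase pointwise to some $V\in\cF$. The minimum in \eqref{eq:Gamma} has finitely many terms, so bounded convergence gives $\Gamma V=V$.
\end{proof}

\subsection{Structure of the optimal policy}

Fix a state $s=(x,n,e)$ with $e>0$, and write $w_b=\bar V(x^b,n,e)$. The profile $x^b$ is non-decreasing in $b$ and constant for $b\ge r$, while $\bar V$ is non-increasing in the cache profile. Therefore
\begin{equation}
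w_0\ge\cdots\ge w_r=\cdots=w_B.
\label{eq:w}
\end{equation}
For $c\in(0,C_{\max}]$, let $b^*(c)$ be the largest minimizer of $bc+w_b$ over $0\le b\le B$. For $1\le i\le B$, we have $b^*(c)\ge i$ exactly when some $b\ge i$ satisfies $bc+w_b\le jc+w_j$ for all $j<i$. Solving for $c$, this is the condition $c\le\cT_i(s)$, where\footnote{The max--min expression is the one familiar from isotonic regression \cite{Barlow}.}
\begin{equation}
\cT_i(s)\triangleq\min\left\{C_{\max},\ \max_{i\le b\le B}\ \min_{0\le j<i}\ \frac{w_j-w_b}{b-j}\right\}.
\label{eq:thresholds}
\end{equation}
As $i$ grows, the maximum runs over fewer terms and the inner minimum over more, so $\cT_i(s)$ is non-increasing in $i$. By \eqref{eq:w}, it is nonnegative, and it is zero for $i>r$ (take $j=r$). In particular, $b^*(c)\le r$.

Let $\pi^*$ be the policy that, in each slot without an access, performs exactly those $a^i$ for which $C_t\le\cT_i(S_t)$. These are the first $b^*=b^*(C_t)$ simple actions. Thus $\pi^*$ pays $b^*C_t$ and, by Lemma~\ref{lem:count}, leaves the cache profile $x^{b^*}$.

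To show that $\pi^*$ is optimal, we claim that every policy satisfies
\begin{equation}
\E\big[\mu_t+(1-U_t)V(S_{t+1})\,\big|\,S_t\big]\ \ge\ V(S_t),
\label{eq:onestep}
\end{equation}
with equality for $\pi^*$. Let $S_t=(x,n,e)$, and note that $C_t$ is independent of $S_t$. If $e=0$, both sides equal $(n(1)-x(1))\E[C]$. If $e>0$, condition also on $C_t$ and on the action, which makes $b\le B$ downloads and leaves the profile $y$, say. By Lemma~\ref{lem:count} and the monotonicity of $\bar V$, the conditional expectation of $\mu_t+V(S_{t+1})$ is
\[
bC_t+\bar V(y,n,e)\ \ge\ bC_t+w_b\ \ge\ \min_{0\le j\le B}\{jC_t+w_j\}.
\]
Both inequalities are equalities for $\pi^*$. The average of the right-hand side over $C_t$ is $(\Gamma V)(S_t)=V(S_t)$, which proves \eqref{eq:onestep}.

Taking expectations in \eqref{eq:onestep} and summing over $t\le T$ gives
\begin{equation}
\E\left[\sum_{t=1}^T\mu_t\right]\ \ge\
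\underbrace{\E[V(S_1)]+\sum_{t=1}^T\E\big[U_tV(S_{t+1})\big]}_{\triangleq\,R_T}\ -\ \E[V(S_{T+1})],
\label{eq:telescope}
\end{equation}
again with equality for $\pi^*$. The quantity $R_T$ \emph{is the same for all policies}: by \eqref{eq:reset}, $U_tV(S_{t+1})=U_tV(0,\nu_{t+1},E_{t+1})$, and the CM has no influence on this random variable. Since $0\le V\le H$, the expected total cost is at most $R_T$ under $\pi^*$, and at least $R_T-H$ under any policy. The gap $H$ vanishes after dividing by $T$ and letting $T\to\infty$. We have proved the following result, which contains \cite[Theorem~1]{SGG}.

\begin{theorem}
\label{th:main}
In the model of Section~\ref{sec:model}, for every state $s=(\cO,\cI,E)\in\cS$ with $E>0$, the thresholds \eqref{eq:thresholds} satisfy
\[
0\le\cT_B(s)\le\cdots\le\cT_1(s)\le C_{\max},
\]
and $\cT_i(s)=0$ whenever $l_i\ge L_i$. Let $\pi^*$ be the stationary policy that, in such a state and at channel cost $C$, performs exactly the simple actions $(l_i|L_i)$ with $C\le\cT_i(s)$. Then $\pi^*$ is optimal among all causal, possibly randomized, policies. Moreover, for every such policy $\pi$, every initial state in $\cS$ and every $T\ge1$,
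\[
\E^{\pi^*}\left[\sum_{t=1}^T\mu_t\right]\ \le\ \E^{\pi}\left[\sum_{t=1}^T\mu_t\right]+C_{\max}M_{\max}K_{\max}.
\]
\end{theorem}

\begin{remark}
Reductions of average-cost problems to total-cost or discounted ones, such as those in \cite{Ross,FeinbergHuang}, rely on a bound on the expected time to reach a distinguished state. No such bound is needed here, for two reasons. The CM can wait for the next access at a total cost of at most $H$, however long the wait is, so $V$ is bounded. The CM also cannot affect the access times, so $R_T$ never has to be evaluated. This is why $D$ may be periodic or have infinite mean.
\end{remark}

\section{Conclusions}

We have given an elementary proof that a threshold policy is optimal for proactive caching of equal-size contents, under independent and bounded i.i.d.\ content and channel processes and renewal user accesses. The identity \eqref{eq:xb} reduces the decision in each slot to the number of downloads and makes the value function monotone. The reset at each access then turns a one-step inequality into a comparison of policies over every horizon. As in \cite{SGG}, the thresholds may depend on the whole state, so the simpler proof does not remove the need for the low-complexity approximations developed there.

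\appendix[On the Compactness Step of the Original Proof]

In \cite[Appendix~A]{SGG}, the measurable maps from channel costs to actions, taken up to null sets, are asserted to form a compact space under the metric $\Prob[g(C)\ne g'(C)]$. As stated, this fails when $C$ has a continuous distribution function $F_C$ and there are at least two actions. Indeed, $F_C(C)$ is then uniform on $[0,1]$. Let $g_j$ choose between two fixed actions according to the $j$th binary digit of $F_C(C)$. Any two of these maps are at distance $1/2$, so no subsequence converges. The proof in Section~\ref{sec:optimal} does not use this step, and it confirms that the conclusion of \cite[Theorem~1]{SGG} is correct.

\begin{thebibliography}{99}

\bibitem{SGGconf}
S.~O. Somuyiwa, A.~Gy\"orgy, and D.~G\"und\"uz, ``Energy-efficient wireless content delivery with proactive caching,'' in \emph{Proc. Content Caching and Delivery in Wireless Networks Workshop (CCDWN)}, 2017, arXiv:1702.06382.

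\bibitem{SGG}
S.~O. Somuyiwa, A.~Gy\"orgy, and D.~G\"und\"uz, ``A reinforcement-learning approach to proactive caching in wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~36, 2018. All references to its statements and proofs are to the preprint arXiv:1712.07084, Dec. 2017.

\bibitem{SGGwiopt}
S.~O. Somuyiwa, A.~Gy\"orgy, and D.~G\"und\"uz, ``Improved policy representation and policy search for proactive content caching in wireless networks,'' in \emph{Proc. WiOpt}, 2017.

\bibitem{SGGiswcs}
S.~O. Somuyiwa, D.~G\"und\"uz, and A.~Gy\"orgy, ``Reinforcement learning for proactive caching of contents with different demand probabilities,'' in \emph{Proc. ISWCS}, 2018.

\bibitem{SGGspawc}
S.~O. Somuyiwa, A.~Gy\"orgy, and D.~G\"und\"uz, ``Multicast-aware proactive caching in wireless networks with deep reinforcement learning,'' in \emph{Proc. IEEE SPAWC}, 2019.

\bibitem{survey}
A.~Arapostathis, V.~S. Borkar, E.~Fern\'andez-Gaucherand, M.~K. Ghosh, and S.~I. Marcus, ``Discrete-time controlled Markov processes with average cost criterion: A survey,'' \emph{SIAM J. Control Optim.}, vol.~31, no.~2, pp.~282--344, 1993.

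\bibitem{ChenPangPan}
X.~Chen, Z.~Pang, and L.~Pan, ``Coordinating inventory control and pricing strategies for perishable products,'' \emph{Oper. Res.}, vol.~62, no.~2, pp.~284--300, 2014.

\bibitem{Puterman}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{Derman}
C.~Derman, ``Denumerable state Markovian decision processes---average cost criterion,'' \emph{Ann. Math. Statist.}, vol.~37, no.~6, pp.~1545--1553, 1966.

\bibitem{Ross}
S.~M. Ross, ``Arbitrary state Markovian decision processes,'' \emph{Ann. Math. Statist.}, vol.~39, no.~6, pp.~2118--2122, 1968.

\bibitem{FeinbergHuang}
E.~A. Feinberg and J.~Huang, ``On the reduction of total-cost and average-cost MDPs to discounted MDPs,'' arXiv:1507.00664, 2015.

\bibitem{Barlow}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk, \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

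\end{thebibliography}

\end{document}
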